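\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{assump}[theor]{Assumption}
\newtheorem{defi}[theor]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\rmp}{\mathrm{p}}
\newcommand{\barp}{\bar{\mathrm{p}}}
\newcommand{\sn}{\mathsf{s}_n}
\newcommand{\rG}{\mathrm{r}_G}
\newcommand{\D}[2]{|{#1}\,{#2}|}
\newcommand{\cn}[2]{\mathrm{N}_{#1}(#2)}
\newcommand{\acn}[2]{\mathrm{p}_{#1}(#2)}
\newcommand{\ring}[1]{\mathcal{R}_{#1}}
\newcommand{\slab}[1]{\mathcal{S}_\gamma(#1)}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.}\ }
\DeclareMathOperator{\Near}{Near}
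\DeclareMathOperator{\Mid}{Mid}

\title{A short proof of distance denoising beyond the volumetric barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Jiradilok, and Mossel showed that the geodesic distances between $n$
latent points on a $d$-dimensional Riemannian manifold can be recovered from a
random geometric graph with error $n^{-2/(d+5)}$, up to logarithmic factors, once
clusters of constant radius are available. We give a short, self-contained proof
of their theorem, including sparse graphs, subgaussian edge weights, an unknown
link function, and cubic running time. We use their ring averages only to
estimate the link values of pairs at distance of constant order. The rest of the
reconstruction is deterministic. Its main step learns the link function below the
sample spacing by adding two long distances and halving the sum, so that no short
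segment is ever bisected. The geometric inputs are the first variation formula
and the local convexity of distance.
\end{abstract}

\maketitle

\section{Introduction}

A random geometric graph carries noisy information about a hidden space. Its $n$
vertices are independent samples from a $d$-dimensional manifold, and the chance
that two of them are adjacent is a decreasing function $\rmp$ of their distance.
Distance denoising is the task of estimating all these distances from the graph.

The first algorithms for this task \cite{HJM24,HJM25,FMR25} have error larger than
the typical spacing $n^{-1/d}$ of the sample, which is called the volumetric
barrier. Huang, Jiradilok, and Mossel \cite{HJM26a} reached $n^{-2/(d+5)}$, which
is below the barrier for $d>5$. They average edges over a thin ring orthogonal to
the direction being measured. Their proof is long. It uses trigonometry in model
spaces and Fermi coordinates to study how a ring built for one pair of vertices
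responds to a third vertex. When $\rmp$ is unknown, it also locates the rings that
maximize this response and uses them to order the projections of sample points
onto a reference geodesic.

In this paper we show that these constructions can be omitted. Each ring is used
once, for the pair that defines it. The resulting $n\times n$ matrix determines
the metric through maxima, minima, and one shortest-path computation. The same
argument covers known and unknown $\rmp$.

\subsection{Formal statement of the main result}

\paragraph{Setting.}
Each vertex $v\in\bfV$ has a latent position $X_v$, drawn from a lower Ahlfors
regular measure on a compact manifold. The weight of the edge $\{u,v\}$ has mean
$\sn\rmp(\D{X_u}{X_v})$, where $\sn$ is a sparsity parameter. The link $\rmp$ is
non-increasing, and near $0$ it is bi-Lipschitz with constants
$\ell_\rmp\le L_\rmp$. All local hypotheses hold on a scale $\rG$.
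Section~\ref{sec:model} gives the definitions.

\paragraph{Cluster generation.}
Following \cite{HJM26a}, we assume a routine that, with probability $1-p_0$,
assigns to each vertex a linear number of vertices within a constant distance
$r_0$ of it (Definition~\ref{def:cluster}).

\begin{theor}[Distance denoising]\label{thm:main}
Consider the graph model of Definition~\ref{def:model} under
Assumption~\ref{assump}, with $\sn n\ge(\log n)^{\log\log n}$. Suppose that it has
an $(r_0,\lambda_0,p_0)$ cluster generating algorithm with $r_0\le\rG/5$.

There is an algorithm that reads the graph, the auxiliary inputs of the cluster
generating algorithm, and $\sn,\rG,\ell_\rmp,L_\rmp$, and has the following
guarantee. With probability at least $1-3p_0-n^{-\omega(1)}$ it returns a metric
$\hat d$ on $\bfV$ such that, for some $R\in[\ell_\rmp,L_\rmp]$ and all
$u,v\in\bfV$,
\[
\bigl|\hat d(u,v)-R\D{X_u}{X_v}\bigr|
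\le\log^3 n\left(\frac1{\sn n}\right)^{\frac2{d+5}}.
\]
When $\rmp$ is also given, the bound holds with $R=1$ instead. The algorithm calls
the cluster generating algorithm three times, each time on $\lfloor n/5\rfloor$
vertices, and performs $O(n^3)$ further operations.
\end{theor}

\begin{rem}[Comparison with the original statement]
This is \cite[Theorem~1.1]{HJM26a} with explicit values for its universal
constants; note that $\max\{R,1/R\}\le\max\{L_\rmp,1/\ell_\rmp\}$. We keep two
conventions from the proof given there. The model and the constants
$r_0,\lambda_0>0$ are fixed as $n\to\infty$, with only $\sn$ and $p_0$ allowed to
vary. The cluster generating algorithm may be called a bounded number of times on
induced subgraphs with a fixed fraction of the vertices.
\end{rem}

\subsection{Related work}

Fefferman, Ivanov, Lassas, and Narayanan \cite{FILN19} reconstructed a manifold
from distances with additive noise. For random geometric graphs, Huang, Jiradilok,
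and Mossel treated embedded manifolds in \cite{HJM24} and intrinsic distances in
\cite{HJM25}, the latter with error about $n^{-1/(d+2)}$. Fefferman, Marty, and
Ren \cite{FMR25} allowed an unknown link, with error about $n^{-1/(2d+2)}$. The
later paper \cite{HJM26b} concerns general metric measure spaces, at scales above
the barrier. We know of no earlier proof of Theorem~\ref{thm:main} other than the
one in \cite{HJM26a}.

Several ideas below come from \cite{HJM26a}: slabs of width $\xi$ and thickness
$\xi^2$, the test that selects a ring using a cluster at the opposite endpoint,
the splitting into blocks, and the use of slab points to follow a geodesic.
Comparing vertices through their averages over coarse clusters goes back to
\cite{HJM25}. A related cancellation of first-order terms is used in matrix
completion \cite{LSSY17,Dwi22}. Learning the link from a dyadic ruler of midpoints
is due to \cite{FMR25}; Le Gouic \cite{LG15} had used midpoints to recover a
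geodesic metric from ordinal data. Reading a short distance as a difference of long
ones is the principle of the Kuratowski embedding and appears in both \cite{FMR25}
and \cite{HJM26a}. The last step is the shortest-path construction of Isomap
\cite{TSL00}.

Our contributions are the reduction to a single matrix, the calibration rule of
Section~\ref{sec:calibration}, the ranking of Section~\ref{sec:order}, and the
analysis of rings by one Taylor expansion. No result of the papers above is used
in the proof.

\subsection{Proof overview}

Here we take $\sn=1$ and ignore logarithms.

\step{Link values at distances of constant order}
Suppose $\D{X_u}{X_v}$ is of constant order. If both endpoints move by $O(\xi)$,
their distance changes by the difference of their displacements along the
geodesic, up to $O(\xi^2)$. Hence a cluster of radius $\xi$ at $v$ can detect which
vertices near $u$ have displacement $O(\xi^2)$. There are at least about
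$n\xi^{d+1}$ of them. Their edges to $v$ estimate $\rmp(\D{X_u}{X_v})$ with error
$\xi^2+(n\xi^{d+1})^{-1/2}$, and $\xi=n^{-1/(d+5)}$ balances the two terms.

\step{Calibration without short segments}
To invert an unknown $\rmp$ on an interval, up to an affine change of variable, it
suffices to compute $\rmp(\frac{t+t'}2)$ from $\rmp(t)$ and $\rmp(t')$. One could
bisect a segment of length $|t-t'|$, but this fails at the sample spacing. That
failure is the reason for the reference geodesic in \cite{HJM26a}. We instead lay
the lengths $t$ and $t'$ end to end and bisect the total. More precisely, we find
the least $m$ such that two steps of length $m$ reach every vertex that a step of
length $t$ and a step of length $t'$ can reach. All these lengths are of constant
order, however small $|t-t'|$ is. The error is therefore $O(\xi^2)$.

\step{All pairs}
Calibration gives all distances truncated to a fixed interval $[a,b]$, up to an
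affine map. Taking differences removes the additive constant and gives the short
distances. Shortest paths give the long ones.

\subsection*{Organization of the paper}
Sections~\ref{sec:model} and~\ref{sec:geometry} contain the model and the two
geometric facts. Sections~\ref{sec:order} and~\ref{sec:ring} estimate the link
values. Section~\ref{sec:calibration} inverts the link, and
Section~\ref{sec:all-pairs} proves Theorem~\ref{thm:main}. The two probability
estimates are proved in Appendix~\ref{sec:probability}.

\section{Model, assumptions, and basic events}\label{sec:model}

\subsection{The random graph model}

\begin{assump}[Manifold, measure, and link]\label{assump}
\leavevmode
\begin{enumerate}
\item $M$ is a compact, connected, smooth Riemannian manifold without boundary, of
dimension $d\ge2$, with geodesic distance $\D xy$. Its sectional curvatures lie in
$[-\kappa,\kappa]$, and $r_M:=\min\{r_{\rm inj}(M),\pi/\sqrt\kappa\}$.
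\item $\mu$ is a probability measure on $M$. For some $c_\mu,r_\mu>0$,
\[
\mu_{\min}(t):=\inf_{x\in M}\mu(B(x,t))\ge c_\mu t^d\qquad(0\le t\le r_\mu).
\]
\item $\rmp:[0,\infty)\to\R$ is non-increasing. For some
$\ell_\rmp,L_\rmp,r_\rmp>0$,
\[
\ell_\rmp|t-t'|\le|\rmp(t)-\rmp(t')|\le L_\rmp|t-t'|\qquad(0\le t,t'\le r_\rmp).
\]
\end{enumerate}
We put $\rG:=\frac1{16}\min\{r_M,r_\mu,r_\rmp\}$.
\end{assump}

\begin{defi}[Graph model]\label{def:model}
Let $|\bfV|=n$ and $\sn\in(0,1]$, and let $(X_v)_{v\in\bfV}$ be independent with
law $\mu$. For each pair $u\ne v$ we observe
$Z_{u,v}=Z_{v,u}=B_{u,v}\widetilde Z_{u,v}$. Given the positions, the variables
$B_{u,v}$ and $\widetilde Z_{u,v}$, indexed by unordered pairs, are all
independent. The mask $B_{u,v}$ is Bernoulli with mean $\sn$, and
$\widetilde Z_{u,v}-\rmp(\D{X_u}{X_v})$ is centered and subgaussian with a fixed
parameter.
\end{defi}

\begin{defi}[Cluster generating algorithm]\label{def:cluster}
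An $(r_0,\lambda_0,p_0)$ cluster generating algorithm receives a graph from this
model on a vertex set $\bfV'$, along with auxiliary inputs that may include
$\rmp$. It returns sets $B_z\subseteq\bfV'$ for $z\in\bfV'$. With probability at
least $1-p_0$, every $z$ satisfies
\[
|B_z|\ge\lambda_0|\bfV'|\,\mu_{\min}(r_0)
\qquad\text{and}\qquad
\D{X_x}{X_z}\le r_0\ \text{ for all }x\in B_z.
\]
\end{defi}

\subsection{Setup}

We write $v$ for $X_v$ in geometric statements, so that $\D uv=\D{X_u}{X_v}$.
Geodesics have unit speed and are defined on all of $\R$. Implied constants depend
only on the fixed model, and $n$ is sufficiently large. Put
\[
r:=\rG,\qquad \ell:=\ell_\rmp,\qquad L:=L_\rmp,\qquad
K:=\frac{6L}{\ell},\qquad c:=\frac{\ell r}{50L}.
\]
The algorithm has one scale parameter $\xi$. It may be any deterministic number
with
\begin{equation}\label{eq:xi}
\xi_*:=\left(\frac{\log^3n}{\sn n}\right)^{\frac1{d+5}}\le\xi\le\frac1{\log^2n}.
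\end{equation}
This range is nonempty by the sparsity assumption. Set
\[
\varepsilon:=\xi^2\log n,\qquad
k:=\left\lceil\frac{\log^2n}{\sn\xi^4}\right\rceil.
\]
Then $\xi\ge n^{-1/7}$, $\xi^2=o(\varepsilon)$, and
\begin{equation}\label{eq:k}
\log^2n\le k\le\frac{2n\xi^{d+1}}{\log n}.
\end{equation}
Finally, fix five disjoint subsets of $\bfV$ of size $\lfloor n/5\rfloor$, called
\emph{blocks}, and number them.

\subsection{Basic concentration events}

For $U\subseteq\bfV$ and $v\notin U$, write
\[
\cn Uv:=\frac1{\sn|U|}\sum_{x\in U}Z_{x,v},
\qquad
\acn Uv:=\frac1{|U|}\sum_{x\in U}\rmp(\D xv).
\]

\begin{lemma}[Edge averages]\label{lem:average}
Fix the positions, a set $U$ with $|U|\ge k$, and a vertex $v\notin U$. With
probability $1-n^{-\omega(1)}$, uniformly in these choices,
\begin{equation}\label{eq:average}
|\cn Uv-\acn Uv|\le\xi^2.
\end{equation}
\end{lemma}

For a geodesic $\gamma$, define the \emph{height} of a point $x$ near $\gamma(t)$,
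and the \emph{slab} at $\gamma(t)$, by
\[
h_{\gamma,t}(x):=\bigl\langle\exp_{\gamma(t)}^{-1}x,\dot\gamma(t)\bigr\rangle,
\qquad
\slab t:=\bigl\{x\in M:\D x{\gamma(t)}\le\xi,\ |h_{\gamma,t}(x)|\le\xi^2\bigr\}.
\]
Note that $\gamma(t)\in\slab t$.

\begin{lemma}[Slab occupancy]\label{lem:slab}
With probability $1-n^{-\omega(1)}$, every slab contains at least $k$ vertices of
every block. In particular, so does every closed ball of radius $\xi$.
\end{lemma}

From now on we work on the event of Lemma~\ref{lem:slab}.

\section{Geometric tools}\label{sec:geometry}

\begin{lemma}[First variation]\label{lem:variation}
Let $\gamma$ be a geodesic and let $c/2\le t'-t\le2r$. If
$\D x{\gamma(t)}\le K\xi$ and $\D{x'}{\gamma(t')}\le K\xi$, then
\begin{equation}\label{eq:variation}
\D x{x'}=t'-t+h_{\gamma,t'}(x')-h_{\gamma,t}(x)+O(\xi^2).
\end{equation}
In particular,
\begin{equation}\label{eq:slab-distance}
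\D x{x'}=t'-t+O(\xi^2)\qquad\text{for }x\in\slab t,\ x'\in\slab{t'}.
\end{equation}
\end{lemma}

\begin{proof}
Distance is smooth on the part of $M\times M$ where it lies strictly between $0$
and $r_{\rm inj}(M)$. Its Hessian is therefore bounded on the compact set where it
lies in $[c/4,3r]$. At $(\gamma(t),\gamma(t'))$ its value is $t'-t$, and by the
first variation formula its gradient is $(-\dot\gamma(t),\dot\gamma(t'))$. Apply
Taylor's theorem along the geodesic of $M\times M$, of length $O(\xi)$, from this
point to $(x,x')$.
\end{proof}

\begin{lemma}[Convexity]\label{lem:convex}
For $x\in M$ and a geodesic $\gamma$, the function $f(t)=\D x{\gamma(t)}$ is convex
on every interval on which $f<8r$.
\end{lemma}

\begin{proof}
The Hessian comparison theorem \cite[Theorem~11.7]{Lee18} states that, at distance
$\rho\in(0,r_M)$ from $x$, the Hessian of the distance to $x$ is at least
$\sqrt\kappa\cot(\sqrt\kappa\rho)$ times the projection orthogonal to the radial
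direction. (The factor is $1/\rho$ if $\kappa=0$.) This is nonnegative for
$\rho<8r\le r_M/2$. Near a zero $t_0$ of $f$ we have $f(t)=|t-t_0|$, which is also
convex.
\end{proof}

\section{Ordering vertices by proximity}\label{sec:order}

In this section and the next, fix three blocks $\bfV_0,\bfV_1,\bfV_2$, listed in
increasing order, and let $\bfU$ be the set of vertices outside them. Run the
cluster generating algorithm on the subgraph induced by $\bfV_0$, and suppose it
succeeds. The clusters $B_z$ have linear size, so $|B_z|\ge k$. They depend on no
edge leaving $\bfV_0$. By a union bound we may thus assume that \eqref{eq:average}
holds for all $\cn{B_z}u$ with $z\in\bfV_0$ and $u\notin\bfV_0$.

For $u,w\notin\bfV_0$, say that $z\in\bfV_0$ \emph{separates} $u$ from $w$ if
$\cn{B_z}u-\cn{B_z}w>2L\xi$. Since $\rmp$ may have jumps beyond $r_\rmp$, a distant
cluster can separate very close vertices. We therefore record how near to $u$ a
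separating cluster can be:
\[
\sigma(u,w):=\max\{\cn{B_z}u:\ z\text{ separates }u\text{ from }w\},
\qquad\max\emptyset:=-\infty.
\]
For $T\subseteq\bfV\setminus\bfV_0$ with $|T|\ge k$, let $\Near(u,T)$ consist of
the $k$ vertices $w\in T$ with smallest $\sigma(u,w)$, with ties broken by label.

\begin{lemma}[Selecting nearby vertices]\label{lem:near}
If $T$ has at least $k$ vertices within distance $\xi$ of $u$, then every vertex of
$\Near(u,T)$ is within distance $K\xi$ of $u$.
\end{lemma}

\begin{proof}
We show that
\[
\D uw\le\xi\ \Longrightarrow\ \sigma(u,w)\le\rmp(3r)+\xi^2,
\qquad
\D uw\ge K\xi\ \Longrightarrow\ \sigma(u,w)\ge\rmp(2r)-\xi^2.
\]
As $\rmp(2r)-\rmp(3r)\ge\ell r>2\xi^2$, all vertices of the first kind are then
ranked before all vertices of the second kind, which proves the lemma.

\step{1. Close pairs}
Let $\D uw\le\xi$. If $\D zu\le4r$, the Lipschitz bound gives
$\cn{B_z}u-\cn{B_z}w\le L\xi+2\xi^2$, so $z$ does not separate. If $\D zu>4r$,
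monotonicity gives $\cn{B_z}u\le\rmp(3r)+\xi^2$.

\step{2. Far pairs}
Let $\delta:=\D uw\ge K\xi$. Take a geodesic with $\gamma(r)=u$ and
$\gamma(r+\delta)=w$, and a vertex $z\in\bfV_0$ within $\xi$ of $\gamma(0)$. For
$x\in B_z$ put $f(t)=\D x{\gamma(t)}$. Then $f(0)\le r_0+\xi\le r/4$, and hence
$3r/4\le f(r)\le5r/4$. If $\delta\le3r$, then $f<8r$ on $[0,r+\delta]$, and
Lemma~\ref{lem:convex} gives
\[
\D xw-\D xu=f(r+\delta)-f(r)\ge\delta\,\frac{f(r)-f(0)}r\ge\frac\delta2.
\]
If $\delta>3r$, the triangle inequality gives $\D xw-\D xu\ge\delta-2f(r)\ge r/2$.
In both cases $\D xw\ge\D xu+K\xi/2$, so
\[
\rmp(\D xu)-\rmp(\D xw)\ge\rmp(\D xu)-\rmp(\D xu+K\xi/2)\ge3L\xi.
\]
Averaging over $x\in B_z$ shows that $z$ separates $u$ from $w$. Also
$\cn{B_z}u\ge\rmp(2r)-\xi^2$, because $\D xu\le2r$ for all $x\in B_z$.
\end{proof}

\section{Ring extraction}\label{sec:ring}

For $u,v\in\bfU$, possibly equal, define in turn
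\begin{align*}
U_v&:=\Near(v,\bfV_1),\\
T_{u,v}&:=\bigl\{x\in\bfV_2:\ |\cn{U_v}x-\cn{U_v}u|\le\varepsilon\bigr\},\\
\ring{u,v}&:=\Near(u,T_{u,v})\qquad\text{if }|T_{u,v}|\ge k.
\end{align*}
We keep the name \emph{ring} for $\ring{u,v}$, although we do not remove its
center. If the ring is defined and $|\cn{\ring{u,v}}v-\cn{U_v}u|\le1/\log n$, put
$Y(u,v):=\cn{\ring{u,v}}v$. Otherwise use the cruder value $Y(u,v):=\cn{U_v}u$.

Any two vertices avoid at least three of the five blocks. Taking the first three
such blocks as $\bfV_0,\bfV_1,\bfV_2$ defines $Y(u,v)$ for every ordered pair in
$\bfV$.

\begin{prop}[Link values]\label{prop:link}
With probability at least $1-3p_0-n^{-\omega(1)}$, the event of
Lemma~\ref{lem:slab} holds and, for all $u,v\in\bfV$,
\begin{enumerate}
\item[\textup{(i)}] $\rmp(\D uv+K\xi)-\frac2{\log n}\le Y(u,v)\le
\rmp\bigl((\D uv-K\xi)_+\bigr)+\frac2{\log n}$;
\item[\textup{(ii)}] $Y(u,v)=\rmp(\D uv)+O(\varepsilon)$ if $c/2\le\D uv\le2r$.
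\end{enumerate}
Given the clusters, $Y$ is computed in $O(n^3)$ operations.
\end{prop}

\begin{proof}
\step{1. Probability and running time}
Only the first three blocks can serve as $\bfV_0$, so three calls to the cluster
generating algorithm suffice. Fix one of the ten triples of blocks, and condition
on the positions and on the internal randomness of these calls.

The sets $U_v\subseteq\bfV_1$ are determined by the edges meeting $\bfV_0$. The
averages $\cn{U_v}x$ with $x\in\bfV_2\cup\bfU$ use none of those edges. Likewise,
the rings $\ring{u,v}\subseteq\bfV_2$ are determined by the edges meeting
$\bfV_0\cup\bfV_1$, and $\cn{\ring{u,v}}v$ uses none of those. By
Lemma~\ref{lem:average} and a union bound, all these $O(n^2)$ averages satisfy
\eqref{eq:average} with probability $1-n^{-\omega(1)}$.

The construction involves $O(n^2)$ averages, values of $\sigma$, and sets. Each
costs $O(n)$ operations, provided that every row of $\sigma$ is sorted once.

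\step{2. Proof of \textup{(i)}}
By Lemmas~\ref{lem:slab} and~\ref{lem:near}, the set $U_v$ lies within $K\xi$ of
$v$. By construction $|Y(u,v)-\cn{U_v}u|\le1/\log n$. Now use \eqref{eq:average}
and the monotonicity of $\rmp$.

\step{3. Proof of \textup{(ii)}}
Take a geodesic with $\gamma(0)=u$ and $\gamma(\D uv)=v$, and write
$h=h_{\gamma,0}$. Suppose $\D xu\le K\xi$ and $\D yv\le K\xi$. Apply
\eqref{eq:variation} to the pairs $(u,y)$ and $(x,y)$ and subtract. The height of
$y$ cancels, leaving
\begin{equation}\label{eq:cancel}
\D uy-\D xy=h(x)+O(\xi^2).
\end{equation}
Both distances are less than $r_\rmp$. Hence $\rmp(\D xy)-\rmp(\D uy)$ equals
$\D uy-\D xy$ times a factor in $[\ell,L]$. Averaging over $y\in U_v$, we find for
every $x\in\bfV_2$ within $K\xi$ of $u$ that
\begin{equation}\label{eq:test}
\cn{U_v}x-\cn{U_v}u=\beta_xh(x)+O(\xi^2)
\qquad\text{for some }\beta_x\in[\ell,L].
\end{equation}

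Since $\xi^2=o(\varepsilon)$, it follows that $T_{u,v}$ contains every vertex of
$\bfV_2$ in $\slab0$. There are at least $k$ of these, all within $\xi$ of $u$. So
the ring is defined, and by Lemma~\ref{lem:near} it lies within $K\xi$ of $u$.

Thus \eqref{eq:test} applies to each $x\in\ring{u,v}\subseteq T_{u,v}$ and gives
$h(x)=O(\varepsilon)$. Then \eqref{eq:cancel} with $y=v$ gives
$\D xv=\D uv+O(\varepsilon)$. Therefore
$\cn{\ring{u,v}}v=\rmp(\D uv)+O(\varepsilon)$. This differs from $\cn{U_v}u$ by
$O(\xi+\varepsilon)=o(1/\log n)$, so it is the value assigned to $Y(u,v)$.
\end{proof}

\section{Distance calibration}\label{sec:calibration}

We work on the event of Proposition~\ref{prop:link}. The remaining steps are
deterministic, and they see the graph only through $Y$.

For the analysis, extend $\rmp|_{[0,2r]}$ to a decreasing bijection
$\barp:\R\to\R$ with slope $-\ell$ outside $[0,2r]$. It is bi-Lipschitz with
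constants $\ell$ and $L$. Put $D(u,v):=\barp^{-1}(Y(u,v))$, and let $[t]$ denote
the point of the interval $[c,r]$ nearest to $t$. Then
\begin{equation}\label{eq:clamp}
[D(u,v)]=[\D uv]+O(\varepsilon)\qquad\text{for all }u,v\in\bfV.
\end{equation}
For $c/2\le\D uv\le2r$ this follows from Proposition~\ref{prop:link}(ii). By part
(i), both brackets equal $c$ when $\D uv<c/2$, and both equal $r$ when $\D uv>2r$.

\subsection{Averaging two lengths}

Fix a vertex $v_0$. For $y,y'\in\R$ define the set of vertices reached in two steps,
\[
E(y,y'):=\bigl\{z\in\bfV:\ Y(v_0,x)\ge y\text{ and }Y(x,z)\ge y'
\text{ for some }x\in\bfV\bigr\},
\]
and, when this set is nonempty, put
\[
\Mid(y,y'):=\min_{z\in E(y,y')}\ \max_{x\in\bfV}\ \min\{Y(v_0,x),Y(x,z)\}.
\]
Equivalently, $\Mid(y,y')$ is the largest $y''$ with
$E(y'',y'')\supseteq E(y,y')$. One evaluation costs $O(n^2)$ operations.

\begin{lemma}[Two steps make a ball]\label{lem:ball}
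There is a constant $C_1\ge1$ such that, for $t,t'\in[2c,r/3]$,
\[
\{z\in\bfV:\D{v_0}z\le t+t'-C_1\varepsilon\}
\subseteq E(\rmp(t),\rmp(t'))\subseteq
\{z\in\bfV:\D{v_0}z\le t+t'+C_1\varepsilon\}.
\]
\end{lemma}

\begin{proof}
The inequality $Y(u,v)\ge\rmp(t)$ means $D(u,v)\le t$. So by \eqref{eq:clamp} there
is a constant $C_0\ge1$ such that, for $t\in[2c,r/3]$ and all $u,v$,
\begin{equation}\label{eq:threshold}
\D uv\le t-C_0\varepsilon\quad\Longrightarrow\quad Y(u,v)\ge\rmp(t)
\quad\Longrightarrow\quad\D uv\le t+C_0\varepsilon.
\end{equation}
Take $C_1=4C_0$. The second inclusion follows from the triangle inequality.

For the first, write $\D{v_0}z=\tau+\tau'$ with $0\le\tau\le t-2C_0\varepsilon$ and
$0\le\tau'\le t'-2C_0\varepsilon$. Take a geodesic with $\gamma(0)=v_0$ and
$\gamma(\tau+\tau')=z$, and a vertex $x\in\slab\tau$. If $\tau\ge c/2$, then
$\D{v_0}x=\tau+O(\xi^2)$ by \eqref{eq:slab-distance}. Otherwise
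$\D{v_0}x\le\tau+\xi\le c$. Either way $\D{v_0}x\le t-C_0\varepsilon$, and in the
same way $\D xz\le t'-C_0\varepsilon$. Now apply \eqref{eq:threshold}.
\end{proof}

\begin{lemma}[Averaging rule]\label{lem:mid}
For $t,t'\in[3c,3r/10]$,
\[
\Bigl|\barp^{-1}\bigl(\Mid(\rmp(t),\rmp(t'))\bigr)-\frac{t+t'}2\Bigr|
\le2C_1\varepsilon.
\]
\end{lemma}

\begin{proof}
Write $\tau=(t+t')/2$, $E=E(\rmp(t),\rmp(t'))$, and $E_m=E(\barp(m),\barp(m))$. The
sets $E_m$ increase with $m$, and we must locate the least $m$ with
$E_m\supseteq E$. Lemma~\ref{lem:ball} gives
\[
E\subseteq\{z:\D{v_0}z\le2\tau+C_1\varepsilon\}\subseteq E_{\tau+C_1\varepsilon}.
\]
For the other direction, take any geodesic with $\gamma(0)=v_0$ and a vertex
$z\in\slab{2\tau-2C_1\varepsilon}$. By \eqref{eq:slab-distance},
$\D{v_0}z$ lies strictly between $2\tau-3C_1\varepsilon$ and
$2\tau-C_1\varepsilon$. By Lemma~\ref{lem:ball}, $z$ belongs to $E$ but not to
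$E_{\tau-2C_1\varepsilon}$.
\end{proof}

\subsection{Building the ruler}

Choose the two levels
\[
y_0:=Y(v_0,v_0)-\frac{\ell r}8,\qquad y_1:=Y(v_0,v_0)-\frac{\ell r}4.
\]
They correspond to unknown lengths $a:=\barp^{-1}(y_0)$ and $b:=\barp^{-1}(y_1)$.
Put $\Lambda:=b-a$. Proposition~\ref{prop:link}(i) gives
$Y(v_0,v_0)=\rmp(0)+o(1)$. Since $\ell r/(8L)>6c$, the bi-Lipschitz bounds yield
\begin{equation}\label{eq:window}
6c\le a<b\le\frac r4+o(1),\qquad\Lambda\ge6c,\qquad
R:=\frac{y_0-y_1}{b-a}=\frac{\ell r}{8\Lambda}\in[\ell,L].
\end{equation}
Define the ramp $\phi(t):=\min\{1,(t-a)_+/\Lambda\}$.

\begin{prop}[Truncated distances]\label{prop:ruler}
From $Y$ one can compute, in $O(n^3)$ operations, a matrix $F$ with
$F(u,v)=\phi(\D uv)+O(\varepsilon)$ for all $u,v\in\bfV$.
\end{prop}

\begin{proof}
Let $\Gamma$ be the set of multiples of $2^{-J}$ in $[0,1]$, where
$J=\lceil\log_2(1/\varepsilon)\rceil$. Its mesh is at most $\varepsilon$, and
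$|\Gamma|\le n$. Treat the points $\theta\in\Gamma\setminus\{0,1\}$ in order of
increasing denominator. Write $2\theta=i+\theta'$ with $i\in\{0,1\}$ and
$\theta'\in[0,1)$. Then $\theta'\in\Gamma$ has a smaller denominator, so we may set
\[
y_\theta:=\Mid(y_i,y_{\theta'}).
\]
We claim that
\begin{equation}\label{eq:ruler}
|\barp^{-1}(y_\theta)-(a+\theta\Lambda)|\le4C_1\varepsilon
\qquad(\theta\in\Gamma).
\end{equation}
The error is zero at $\theta=0$ and $\theta=1$. If the claim holds at $\theta'$,
then Lemma~\ref{lem:mid} applies by \eqref{eq:window}, and the error at $\theta$ is
at most $\frac12(0+4C_1\varepsilon)+2C_1\varepsilon=4C_1\varepsilon$. This proves
\eqref{eq:ruler}.

Let $F(u,v)$ be the largest $\theta\in\Gamma$ with $y_\theta\ge Y(u,v)$, or $0$ if
there is none. By \eqref{eq:ruler}, this inequality holds when
$a+\theta\Lambda\le D(u,v)-4C_1\varepsilon$ and fails when
$a+\theta\Lambda>D(u,v)+4C_1\varepsilon$. Hence
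$F(u,v)=\phi(D(u,v))+O(\varepsilon)$. As $\phi(t)=\phi([t])$ and $\phi$ is
$1/\Lambda$-Lipschitz, the estimate follows from \eqref{eq:clamp}. The cost is
$O(|\Gamma|n^2)$.
\end{proof}

\section{Extending the estimate to all pairs}\label{sec:all-pairs}

Define the symmetric matrix
\[
\Delta(u,v):=\max_{x\in\bfV}|F(x,u)-F(x,v)|.
\]

\begin{lemma}[Short distances]\label{lem:short}
For all $u,v\in\bfV$ we have $\Delta(u,v)=\min\{1,\D uv/\Lambda\}+O(\varepsilon)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:ruler} we may replace $F(x,\cdot)$ with
$\phi(\D x\cdot)$. The upper bound then holds because $\phi$ is
$1/\Lambda$-Lipschitz with values in $[0,1]$.

For the lower bound, take a geodesic with $\gamma(a)=u$ and $\gamma(a+\D uv)=v$,
and a vertex $x\in\slab0$. By \eqref{eq:slab-distance}, $\D xu=a+O(\xi^2)$, so
$\phi(\D xu)=O(\xi^2)$. If $\D uv\le r$, then also $\D xv=a+\D uv+O(\xi^2)$. If
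$\D uv>r$, then $\D xv\ge r-a-\xi\ge b$. In both cases
$\phi(\D xv)=\min\{1,\D uv/\Lambda\}+O(\xi^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{1. Shortest paths}
Join distinct vertices $u,v$ whenever $\Delta(u,v)\le1/2$, and give this edge the
length $\Delta(u,v)+\varepsilon\log n$. Let $\rho$ be the shortest-path metric. We
claim that
\begin{equation}\label{eq:path}
\frac{\D uv}\Lambda\le\rho(u,v)\le\frac{\D uv}\Lambda+O(\varepsilon\log n)
\qquad\text{for all }u,v\in\bfV.
\end{equation}
By Lemma~\ref{lem:short}, the length of each edge satisfies these two bounds, and
any two distinct vertices within distance $2\Lambda/5$ are joined. The lower bound
in \eqref{eq:path} follows from the triangle inequality. The upper bound is
immediate if $\D uv\le\Lambda/3$.

Otherwise cut a minimizing geodesic from $u$ to $v$ into
$j=\lceil3\D uv/\Lambda\rceil=O(1)$ equal pieces. Their length lies in
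$[\Lambda/6,\Lambda/3]\subseteq[c,r]$. Choose a vertex in the slab at each division
point, using $u$ and $v$ at the ends. By \eqref{eq:slab-distance}, consecutive
vertices are at distance $\D uv/j+O(\xi^2)$. They therefore form a path, of length
$\D uv/\Lambda+O(\varepsilon\log n)$. This proves \eqref{eq:path}.

\step{2. The output}
Return $\hat d:=(\ell r/8)\rho$. With $R\in[\ell,L]$ as in \eqref{eq:window},
\begin{equation}\label{eq:final}
\hat d(u,v)=R\D uv+O(\xi^2\log^2n).
\end{equation}
If $\rmp$ is known, compute $\Lambda=\barp^{-1}(y_1)-\barp^{-1}(y_0)$ and return
$\Lambda\rho$, which satisfies \eqref{eq:final} with $R=1$. Computing $\Delta$ and
$\rho$ takes $O(n^3)$ operations. For $\xi=\xi_*$ the error is
\[
O\bigl((\log n)^{2+\frac6{d+5}}(\sn n)^{-\frac2{d+5}}\bigr).
\]
Since $6/(d+5)<1$, this is at most $\log^3n\,(\sn n)^{-2/(d+5)}$ for large $n$. The
probability of success is that of Proposition~\ref{prop:link}.

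\step{3. The dimension is not needed as an input}
We used $d$ only to choose $\xi_*$. If $d$ is not supplied, first run the algorithm
with $\xi=\log^{-2}n$, so that the error in \eqref{eq:final} is $O(\log^{-2}n)$.
Greedily choose a maximal set $Q\subseteq\bfV$ with pairwise $\hat d$-distances at
least $1/\log n$. Since the sample is $\xi$-dense in $M$, the set $Q$ is
$\Omega(1/\log n)$-separated and $O(1/\log n)$-dense in $M$. Comparing Riemannian
volumes gives $|Q|=\Theta(\log^dn)$, so $d$ is the integer nearest to
$\log|Q|/\log\log n$. Now run the algorithm with $\xi=\xi_*$ and the same clusters.
The good events for these two deterministic values of $\xi$ hold together with
probability at least $1-3p_0-n^{-\omega(1)}$.
\end{proof}

\appendix

\section{Probability estimates}\label{sec:probability}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
We use Bernstein's inequality \cite[Corollary~2.11]{BLM13}. If independent
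variables $\zeta_i$ satisfy
$\sum_i\mathbb E|\zeta_i|^j\le\frac{j!}2\nu A^{j-2}$ for all integers $j\ge2$, then
\[
\Pr\Bigl(\Bigl|\sum_i(\zeta_i-\mathbb E\zeta_i)\Bigr|\ge t\Bigr)
\le2\exp\Bigl(-\frac{t^2}{2(\nu+At)}\Bigr).
\]
The monotone function $\rmp$ is bounded on $[0,\operatorname{diam}M]$, and the
noise is subgaussian. So, given the positions,
$\mathbb E|Z_{x,v}|^j\le\sn\,j!\,A^j$ for a constant $A$. Take $\nu=2\sn|U|A^2$ and
$t=\sn|U|\xi^2$. The failure probability is at most
$2\exp(-\Omega(\sn k\xi^4))\le2\exp(-\Omega(\log^2n))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
For a unit vector $e\in T_qM$, consider the half-size slab
\[
\mathcal S'(e):=\exp_q\bigl\{\alpha\in T_qM:\ |\alpha|\le\xi/2,\
|\langle\alpha,e\rangle|\le\xi^2/2\bigr\}.
\]
The set in braces contains $\Omega(\xi^{-(d-1)})$ disjoint Euclidean balls of
radius $\xi^2/2$, centered on a grid in $e^\perp$. By compactness, $\exp_q$ is a
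$2$-bi-Lipschitz diffeomorphism on a ball about the origin whose radius does not
depend on $q$. The image of each of the small balls therefore contains a geodesic
ball of radius $\xi^2/4$, and
\[
\mu(\mathcal S'(e))=\Omega(\xi^{-(d-1)}\xi^{2d})=\Omega(\xi^{d+1}).
\]
The number of vertices of a given block in $\mathcal S'(e)$ is binomial, and by
\eqref{eq:k} its mean is at least $8k$. By Chernoff's bound it is less than $k$
with probability at most $\exp(-k)\le\exp(-\log^2n)$.

Fix a Riemannian metric on the unit tangent bundle. This is a compact manifold, so
it has a $\xi^3$-net with $\xi^{-O(1)}=n^{O(1)}$ elements. Take a union bound over
the net and the five blocks. The functions $(q,e)\mapsto\D qx$ and
$(q,e)\mapsto\langle\exp_q^{-1}x,e\rangle$ are Lipschitz on $\{\D qx\le r\}$,
uniformly in $x$. Replacing $\dot\gamma(t)$ by a nearest net element $e$ changes
them by $O(\xi^3)$, so $\slab t\supseteq\mathcal S'(e)$.
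\end{proof}

\end{document}
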